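# The Sharp Exponential Rate for Nyström Spectral Clustering with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many columns Nyström spectral clustering needs for the Gaussian kernel in $\mathbb R^d$ when no low-rank or coherence assumption is made. Suppose that the clusters are large and balanced, and that they satisfy the assumptions of Ng, Jordan and Weiss with spectral gap $\gamma$. As $d$ grows with the other parameters fixed, $\Lambda(\gamma)^{d+o(d)}$ uniformly sampled columns suffice, independently of the number of points, where
$$\Lambda(\gamma)=\frac{e^{(1-\gamma)/(2-\gamma)}}{\sqrt{\gamma(2-\gamma)}}.$$
No smaller base works for this algorithm. Under a weaker separation assumption, which is all that the upper bound uses, no smaller base works for any choice of landmarks and any linear combination of their columns. In fixed dimension $d\ge3$, under the original assumptions, the worst-case number of optimally chosen landmarks is $\gamma^{-d/2}$ up to logarithmic factors.

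**Keywords:** spectral clustering, Nyström method, Gaussian kernel, spectral gap, lower bounds, uncertainty principle

## 1 Introduction

Spectral clustering of $n$ points starts from an $n\times n$ affinity matrix. The Nyström method (Williams and Seeger, 2001; Fowlkes et al., 2004) works with $l$ of its columns. It runs in time linear in $n$ if $l$ does not grow with $n$.

Choromanska et al. (2013) extended the clustering guarantee of Ng et al. (2001) to this method, and observed that fewer columns call for tighter clusters. Their requirement on $l$ is polynomial in the rank and the inverse gap $1/\gamma$, and the dimension does not appear in it. However, they add hypotheses about the low-rank approximation itself, including how its error is spread over the blocks. We ask how far their result can be strengthened by removing these hypotheses: how many columns do the cluster assumptions alone require? We study the Gaussian kernel, which both papers use.

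Other analyses leave this question open because they depend on a further parameter of the matrix. Examples are coherence (Gittens, 2011), effective dimension (Musco and Musco, 2017), and the largest entry (Bhattacharjee et al., 2026). Tremblay and Loukas (2019) survey the applications to clustering. Statistical analyses assume a lower bound on the kernel (von Luxburg et al., 2008) or on the degrees (Schiebinger et al., 2015). We derive a degree bound from the cluster assumptions, with the optimal exponential rate. The closest geometric result we know is that of Spielman and Teng (2007): bounded-degree nearest-neighbor graphs in fixed dimension have gap $O(n^{-2/d})$. It anticipates the exponent $d/2$, but gives neither the sharp base nor a lower bound on landmarks.

Our upper bound rests on an uncertainty principle, which confines a cluster with a spectral gap to a thin shell of controlled radius. Our lower bounds use datasets on which exact spectral clustering succeeds, while every short combination of kernel columns misclassifies nearly half of the points. In particular, the extra hypotheses of Choromanska et al. cannot be removed while keeping a dimension-free polynomial bound. To our knowledge these are the first matching bounds on the number of columns in terms of the gap and the dimension.

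## 2 Approach

### 2.1 Spectral Clustering and Its Assumptions

The data are $s_1,\dots,s_n\in\mathbb R^d$, with repetitions allowed. The kernel is $\kappa(x,y)=e^{-\|x-y\|^2/2}$; other bandwidths follow by rescaling. Put $A_{jm}=\kappa(s_j,s_m)$ for $j\ne m$ and $A_{jj}=0$. Let $D$ be the diagonal matrix of the row sums $D_j$, and let $N=D^{-1/2}AD^{-1/2}$. The graph Laplacian is $I-N$.

Fix clusters $S_1,\dots,S_k$ of sizes $n_1,\dots,n_k$. For $j\in S_i$ let $a_j=\sum_{m\in S_i}A_{jm}$ and $b_j=D_j-a_j$. Write $\bar a_i$ for the average of $a_j$ over $S_i$, and set $N^i=(A_{jm}/\sqrt{a_ja_m})_{j,m\in S_i}$. Ng et al. (2001) assume the following for all $i\neq i'$ and $j\in S_i$. Throughout, $0<\gamma<1$.

- **A1:** $\lambda_2(N^i)\le1-\gamma$, where $\lambda_2$ is the second largest eigenvalue.
- **A2:** $\sum_{m\in S_i,\,m'\in S_{i'}}A_{mm'}^2/(a_ma_{m'})\le\epsilon_1$.
- **A3:** $b_j/a_j\le\epsilon_2/\|N^i\|_F$.
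- **A4:** $a_j\ge\bar a_i/\mathcal C$.

Since $\|N^i\|_F\ge1$, A3 implies the following weaker condition with $\epsilon=\epsilon_2$.

- **A3′:** $b_j\le\epsilon a_j$.

To normalize a vector is to divide it by its length, leaving zero unchanged. The error of an embedding $\mathcal Y\in\mathbb R^{n\times k}$ with normalized rows $y_j$ is
$$\operatorname{err}(\mathcal Y)=\min_{r_1,\dots,r_k\text{ orthonormal}}\ \frac1n\sum_{i=1}^k\sum_{j\in S_i}\|y_j-r_i\|^2 .$$
This is the quantity bounded by Ng et al. and by Choromanska et al.

We also describe clusters by finite, compactly supported measures $\mu$, with degree function $a(x)=\int\kappa(x,y)\,d\mu(y)$. We say that $\mu$ *has gap* $\gamma$ if, for all $f\in L^2(\mu)$,
$$\frac12\iint\kappa(x,y)(f(x)-f(y))^2\,d\mu(x)\,d\mu(y)\ \ge\ \gamma\min_c\int(f-c)^2a\,d\mu. \tag{1}$$
Equivalently, $\lambda_2(T_\mu)\le1-\gamma$, where $T_\mu$ is the positive semidefinite operator on $L^2(\mu)$ with kernel $\kappa(x,y)/\sqrt{a(x)a(y)}$. Assumption A1 is inequality (1) for the weights $A_{jm}$ on $S_i$.

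### 2.2 Landmark Embeddings

Call $\mathcal Y$ an *$l$-landmark embedding* if there are $c_1,\dots,c_l\in\mathbb R^d$ and $w_1,\dots,w_l\in\mathbb R^k$ such that $y_j$ is the normalization of $\sum_t\kappa(s_j,c_t)w_t$ for all but at most $l$ indices $j$. The landmarks $c_t$ need not be data points, and both $c_t$ and $w_t$ may depend on the whole dataset.

Algorithm 3 of Choromanska et al. produces such an embedding for every rank and every choice of columns. The exceptional indices are the sampled ones, and the degree factor of each row disappears on normalization.

A two-cluster dataset is *$(l,\eta)$-hard* if, for every function
$$g(x)=\sum_{t=1}^l\alpha_t\kappa(x,c_t),\qquad \alpha_t\in\mathbb R,\ c_t\in\mathbb R^d, \tag{2}$$
the rule "$S_1$ if $g>0$, and $S_2$ otherwise" misclassifies at least $(1/2-\eta)n$ points. Taking $g$ of constant sign shows that each cluster then has at least $(1/2-\eta)n$ points.

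If $\eta\le1/20$ and $n\ge100l$, every $l$-landmark embedding of a hard dataset has error above $1/4$. To see this, take $\alpha_t=\langle w_t,r_1-r_2\rangle$. Each misclassified, nonexceptional $j\in S_i$ has $\|y_j-r_i\|^2\ge2-\sqrt2$, and $0.44(2-\sqrt2)>1/4$.

## 3 Nyström Spectral Clustering Algorithm

> **Algorithm 1** Nyström spectral clustering
>
> **Input:** data $s_1,\dots,s_n$, number of clusters $k$, number of columns $l$
>
> 1. $\mathcal L\leftarrow l$ indices sampled uniformly without replacement
> 2. $\hat A\leftarrow A(:,\mathcal L)$, and $\Delta\leftarrow$ diagonal matrix of the column sums of $\hat A$
> 3. $W\leftarrow\Delta^{-1/2}\hat A(\mathcal L,:)\Delta^{-1/2}$
> 4. $(\Sigma,U)\leftarrow$ the $k$ largest eigenvalues of $W$ and their eigenvectors
> 5. $\mathcal Y\leftarrow\mathsf{NormalizeRows}(\hat A\Delta^{-1/2}U\Sigma^{+})$
> 6. Cluster the rows of $\mathcal Y$

This is the standard Nyström extension. Unlike Algorithm 3 of Choromanska et al., it is applied to $N$ rather than $I-N$. The column sums are the exact degrees of the sampled points, so $W=N(\mathcal L,\mathcal L)$. The other degrees would only rescale rows and are not needed. Computing $\mathcal Y$ takes time $O(nl(d+k)+l^3)$. For $l=n$ the algorithm is exact spectral clustering, provided $\Sigma$ is invertible.

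## 4 Performance Guarantees and Their Limits

We state the results first and then give the lemmas and proofs.

### 4.1 Main Results

The first theorem says that a tight cluster must be dense.

**Theorem 1.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R^d$ with gap $\gamma$. Let $Z=\int a\,d\mu$, and suppose that $a\ge Z/\mathcal C$ on the support of $\mu$. Then*
$$Z\ \ge\ \Lambda(\gamma)^{-d}\,e^{-\sqrt{(\mathcal C-1)d}}.$$

Spheres attain the base $\Lambda$ as $d\to\infty$ (Lemma 4). The function $\Lambda$ is decreasing, with $\Lambda(1)=1$, $\Lambda(1/2)\approx1.61$, and $\Lambda(\gamma)\sim\sqrt{e/(2\gamma)}$ as $\gamma\to0$.

**Theorem 2.** *Assume A1, A3′ and A4. Suppose that every cluster has at least $\alpha n$ points and at least $n_0=64d\,\mathcal C(49\mathcal C/\gamma)^d$ points. Put*
$$\tau=6\,\mathcal C\alpha^{-1}\Lambda(\gamma)^d e^{\sqrt{\mathcal Cd}},$$
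*and let $\max(k,3)\le l\le n$ and $0<\delta<1$.*

*(a) With probability at least $1-\delta$, Algorithm 1 satisfies, for an absolute constant $c_0$,*
$$\operatorname{err}(\mathcal Y)\le c_0\frac{\mathcal Ck}{\gamma^2}\left(\epsilon^2+\frac{\tau\log l}{\delta^2l}\right).$$

*(b) Some $l$-landmark embedding has error at most $4\epsilon^2+4(1+\epsilon)\tau/l$.*

With all parameters except $d$ fixed, $\Lambda(\gamma)^de^{O(\sqrt d)}$ columns therefore make the sampling term negligible. The base cannot be lowered.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\Lambda_0$ with $\sqrt{\Lambda(\gamma)}<\Lambda_0<\Lambda(\gamma)$. Let $l=\lceil\Lambda_0^d\rceil$.*

*(a) For every $\eta>0$ there are constants $\mathcal C,\epsilon$ with $\mathcal C\epsilon^2\le\eta$ such that the following holds for all large $d$. There are arbitrarily large $(l,\eta)$-hard datasets in $\mathbb R^d$ that satisfy A1, A3′ and A4.*

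*(b) There is a constant $\mathcal C$ such that the following holds for all $\epsilon_1,\epsilon_2>0$ and all large $d$. There are arbitrarily large datasets in $\mathbb R^d$, with three equal clusters satisfying A1–A4, on which Algorithm 1 has error at least $1/4$ with probability $1-o(1)$ as $d\to\infty$.*

**Theorem 4.** *Fix $d\ge3$ and $\eta>0$. For all sufficiently small $\gamma$ there are arbitrarily large datasets in $\mathbb R^d$ that satisfy A1–A4 with $\mathcal C=2\cdot3^d$ and $\epsilon_1=\epsilon_2=\gamma^{10}$, and that are $(l,\eta)$-hard whenever*
$$l\le\gamma^{-d/2}\big/\log^{d^2+2}(1/\gamma).$$

Theorem 4 matches Theorem 2(b) up to the logarithmic factor. The datasets of Theorems 3 and 4 can be chosen so that exact spectral clustering has arbitrarily small error, by Theorem 2(a) with $l=n$.

### 4.2 Theoretical Analysis: Upper Bounds

**Lemma 1.** *Let $\mu$ be a compactly supported probability measure with gap $\gamma$, and put $\rho=1-\gamma$. Let $(X,Y)$ have law $Z^{-1}\kappa(x,y)\,d\mu(x)\,d\mu(y)$, and choose the origin so that $\mathbb EX=0$. Then*
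$$\mathbb E\|X\|^2\le\frac{\rho d}{1-\rho^2},\qquad \operatorname{Var}\|X\|^2\le\frac d{\gamma^2}.$$

*Proof.* Let $G$ be an independent standard Gaussian vector and put $V=X+Y+G$. The density of $(X,Y,V)$ with respect to $\mu\otimes\mu\otimes dv$ is proportional to
$$e^{-\|v\|^2/2}\;e^{\langle v,x\rangle-\|x\|^2}\;e^{\langle v,y\rangle-\|y\|^2}.$$
Hence $X$ and $Y$ are independent and identically distributed given $V$. For every scalar or vector polynomial $\phi$ it follows that
$$\mathbb E\langle\phi(X,V),\phi(Y,V)\rangle=\mathbb E\big\|\mathbb E[\phi(X,V)\mid V]\big\|^2\ge0. \tag{3}$$

Put $u=\mathbb E\|X\|^2$ and $w=\mathbb E\langle X,Y\rangle$. With $\phi(x,v)=x-tv$, inequality (3) reads
$$w-2t(u+w)+t^2(2u+2w+d)\ge0\qquad\text{for all real }t.$$
So $w\ge0$, and the discriminant gives $u^2\le w(w+d)$. Applying (1) to the coordinates gives $u-w\ge\gamma u$, that is, $w\le\rho u$. Therefore $u^2\le\rho u(\rho u+d)$, which is the first claim.

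Next take $\phi(x,v)=\|x\|^2-\|v-x\|^2+d$. With $\zeta=\|X\|^2-\|Y\|^2$ and $\xi=\|G\|^2-d$,
$$\phi(X,V)=\zeta-2\langle Y,G\rangle-\xi,\qquad \phi(Y,V)=-\zeta-2\langle X,G\rangle-\xi .$$
The cross terms have mean zero, so (3) gives $\mathbb E\zeta^2\le4w+2d$. Applying (1) to $\|x\|^2$ yields
$$\operatorname{Var}\|X\|^2\le\frac{2w+d}{\gamma}\le\frac{d(1+\rho^2)}{\gamma(1-\rho^2)}\le\frac d{\gamma^2}.\qquad\square$$

The inequality $u^2\le w(w+d)$ is Heisenberg's uncertainty principle for the function $v\mapsto\int e^{-\|v-x\|^2}d\mu(x)$.

*Proof of Theorem 1.* Let $\pi$ be the law of $X$ in Lemma 1. The density $d\mu/d\pi=Z/a$ lies in $[0,\mathcal C]$ and has mean $1$ under $\pi$, so its variance is at most $\mathcal C-1$. By Cauchy–Schwarz and Lemma 1,
$$\gamma\int\|x\|^2d\mu\le d\,\frac{1-\gamma}{2-\gamma}+\sqrt{(\mathcal C-1)d}. \tag{4}$$
Let $\nu$ be the centered Gaussian measure with covariance $(\rho/\gamma)I$. Then
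$$\int\kappa(x,y)\,d\nu(y)=\gamma^{d/2}e^{-\gamma\|x\|^2/2},\qquad\iint\kappa\,d\nu\,d\nu=\Big(\frac\gamma{2-\gamma}\Big)^{d/2}.$$
Cauchy–Schwarz for the positive definite kernel $\kappa$, followed by Jensen's inequality, gives
$$Z\ge\frac{(\iint\kappa\,d\mu\,d\nu)^2}{\iint\kappa\,d\nu\,d\nu}\ge(\gamma(2-\gamma))^{d/2}\exp\Big(-\gamma\int\|x\|^2d\mu\Big).$$
Now substitute (4). $\square$

The matrix $A$ has zero diagonal and is indefinite, so Theorem 1 does not apply to it directly. The next lemma shows that the missing diagonal does not matter for large clusters.

**Lemma 2.** *Under the hypotheses of Theorem 2, $a_j\ge n/\tau$ for every $j$.*

*Proof.* Fix a cluster $S_i$ and put $T=\log(n_i/\bar a_i)>0$. Draw a pair $(j,m)$ from $S_i$ with probability proportional to $A_{jm}$. By Jensen's inequality,
$$\tfrac12\mathbb E\|s_j-s_m\|^2=\mathbb E\log(1/A_{jm})\le\log\mathbb E(1/A_{jm})\le T.$$
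By A1, $\mathbb E\|s_j-\mathbb Es_j\|^2\le T/\gamma$. By A4 and Markov's inequality, at least half of $S_i$ lies in a ball of radius $\sqrt{2\mathcal CT/\gamma}$.

This ball can be partitioned into at most $Q=(49\mathcal C/\gamma)^{d/2}$ sets of diameter at most $\sqrt T$. Since $n_i\ge4Q$, at least $n_i^2/(8Q)$ ordered pairs of distinct indices share a set. Each such pair has affinity at least $e^{-T/2}$, so $e^{-T}\ge e^{-T/2}/(8Q)$. Hence $a_j\ge n_i/(64\mathcal CQ^2)\ge d$ on $S_i$.

Restoring the diagonal therefore multiplies each degree by at most $1+1/d$. It preserves A4 and the left side of (1). Thus Theorem 1 applies to the uniform measure on $S_i$, with gap $\gamma'=\gamma/(1+1/d)$. Since
$$-\gamma\,(\log\Lambda)'(\gamma)=\frac{2-2\gamma+\gamma^2}{(2-\gamma)^2}\le1,$$
we have $\Lambda(\gamma')^d\le e\Lambda(\gamma)^d$. Consequently
$$a_j\ge\frac{\bar a_i+1}{2\mathcal C}\ge\frac{n_i}{2e\,\mathcal C\Lambda(\gamma)^de^{\sqrt{\mathcal Cd}}}\ge\frac n\tau.\qquad\square$$

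The rest of the upper bound is a perturbation argument of a standard kind. We use Theorem 3.1 of Rudelson and Vershynin (2007). It states that if $y_1,\dots,y_l$ are independent copies of a random vector $y$ with $\|y\|^2\le\tau$ and $\|\mathbb Eyy^\top\|\le1$, then
$$\mathbb E\Big\|\frac1l\sum_ty_ty_t^\top-\mathbb Eyy^\top\Big\|\le c\sqrt{\frac{\tau\log l}l} \tag{5}$$
for an absolute constant $c$, provided the right side is below $1$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963; for matrices, Gross and Nesme, 2010). So (5) holds in that case too.

*Proof of Theorem 2.* (a) Let $\theta=\epsilon+\delta^{-1}\sqrt{\tau\log l/l}$. The error never exceeds $4$, so we may assume that $\theta/\gamma$ is below a small absolute constant. In particular $\tau/l\le\theta$. For matrices, $O(\cdot)$ refers to the operator norm.

Let $\hat N$ be block diagonal with blocks $N^i$. Its eigenvalue $1$ has the orthonormal eigenvectors $V\in\mathbb R^{n\times k}$, where $V_{ji}=\mathbf 1[j\in S_i]\sqrt{a_j/(n_i\bar a_i)}$. Its other eigenvalues are at most $1-\gamma$.

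The off-block part of $N$ is symmetric and is similar to a nonnegative matrix with row sums at most $\epsilon$. The block part is $J\hat NJ$, where $J=\operatorname{diag}\sqrt{a_j/D_j}$ has entries in $[1-\epsilon/2,1]$. Thus $\|N-\hat N\|\le2\epsilon$.

The matrix $N+D^{-1}=D^{-1/2}(A+I)D^{-1/2}$ has a positive semidefinite square root $F$. By Lemma 2, $\|Fe_j\|^2=1/D_j\le\tau/n$. Hence $F^2=\hat N+O(\theta)$ and $\|F^2\|\le2$. Let $\Pi$ have the columns $\sqrt{n/l}\,e_j$ for $j\in\mathcal L$, and put $B=F\Pi$. Apply (5) to the vectors $\sqrt{n/2}\,Fe_j$, and then Markov's inequality. With probability at least $1-\delta$,
$$BB^\top=F^2+O(\theta)=\hat N+O(\theta).$$
Also $B^\top B=(n/l)W+\Pi^\top D^{-1}\Pi=(n/l)W+O(\theta)$. By Weyl's inequality, $\Sigma'=(n/l)\Sigma$ equals $I+O(\theta)$.

Put $\Psi=BU$. Then $\Psi^\top\Psi=I+O(\theta)$ and $BB^\top\Psi=\Psi+O(\theta)$. It follows that
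$$(I-\hat N)\Psi=O(\theta),\qquad(I-F^2)\Psi=O(\theta).$$
The first relation gives $(I-VV^\top)\Psi=O(\theta/\gamma)$. So $\Psi=VR+O(\theta/\gamma)$, where $R$ is the orthogonal polar factor of $V^\top\Psi$. The second gives $F\Psi=\Psi+O(\theta)$, because $\|(I+F)^{-1}\|\le1$. Since $\|D^{-1}\Pi\|\le\tau/l$,
$$\mathcal X:=N\Pi U\Sigma'^{-1}=(F\Psi-D^{-1}\Pi U)\Sigma'^{-1}=VR+O(\theta/\gamma).$$

Normalizing the rows of $\mathcal X$ gives $\mathcal Y$. For $j\in S_i$, row $j$ of $VR$ is a positive multiple of row $r_i$ of $R$, and its squared length is at least $1/(\mathcal Cn)$. The normalizations of vectors $x$ and $v\ne0$ differ by at most $2\|x-v\|/\|v\|$. Therefore
$$\operatorname{err}(\mathcal Y)\le4\mathcal C\|\mathcal X-VR\|_F^2=O(\mathcal Ck\theta^2/\gamma^2).$$

(b) Draw $m_1,\dots,m_l$ independently and uniformly. Put $x_j=(n/l)\sum_tA_{jm_t}e_{i(m_t)}$, where $i(m)$ is the cluster of $m$. For $j\in S_i$ we have $\|\mathbb Ex_j-a_je_i\|\le b_j$, and the total variance of $x_j$ is at most $(n/l)D_j$. By Lemma 2,
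$$\mathbb E\|x_j-a_je_i\|^2/a_j^2\le\epsilon^2+(1+\epsilon)\tau/l.$$
Normalize as in (a), average over $j$, and choose an outcome whose error is at most the mean. $\square$

### 4.3 Theoretical Analysis: Lower Bounds

Both constructions place most points in groups at fixed locations. A few further points attach each group to a cluster of our choice. A counting argument then finds an assignment that no function (2) can follow. The change of variables in this argument is due to Bartlett and Williamson (1996).

**Lemma 3.** *Let $P\subset x_0+h\{0,\dots,Q\}^d$ be divided into $M$ groups of equal size, and suppose that*
$$l(d+1)\log\big(50(dQ+1)|P|\big)<2\eta^2M.$$
*Then the groups can be labeled $\pm$ so that every function (2) misclassifies at least $(1/2-\eta)|P|$ points.*

*Proof.* For an integer vector $u$,
$$g(x_0+hu)=e^{-h^2\|u\|^2/2}\sum_t\alpha_t'\prod_i\xi_{ti}^{u_i},$$
where $\alpha_t'=\alpha_t\kappa(x_0,c_t)$ and $\xi_{ti}=e^{h(c_t-x_0)_i}$. The signs on $P$ are thus those of $|P|$ polynomials of degree at most $dQ+1$ in $l(d+1)$ variables.

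Any $m$ polynomials of degree at most $K$ in $p\geq2$ variables have at most $(50Km)^p$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Label the groups independently and uniformly. For a fixed pattern, the misclassified fraction is an average of $M$ independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality it is below $1/2-\eta$ with probability at most $e^{-2\eta^2M}$. A union bound completes the proof. $\square$

**Lemma 4.** *Fix $\rho\in(0,1)$ and $\beta\in(0,1/2)$. Let $\sigma$ be the uniform probability measure on the sphere $\mathbb S\subset\mathbb R^p$ of radius $R=\sqrt{p\rho/(1-\rho^2)}$, and let $z$ be its constant degree. As $p\to\infty$,*
$$\lambda_2(T_\sigma)\to\rho,\qquad z=\Lambda(1-\rho)^{-p+o(p)}.$$
*For large $p$ there are $M=\lfloor\beta/(8z)\rfloor$ points $u_j\in\mathbb S$ such that*
$$\sum_{j'\ne j}\kappa(u_j,u_{j'})\le\beta\ \text{ for all }j,\qquad\sum_j\kappa(u,u_j)\le3\ \text{ for all }u\in\mathbb S. \tag{6}$$

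*Proof.* On spherical harmonics of degree $i$, the eigenvalue of $T_\sigma$ is the Bessel ratio $I_{p/2-1+i}(R^2)/I_{p/2-1}(R^2)$, which decreases with $i$ (Minh et al., 2006). For $i=1$ it is the mean of $t\in[-1,1]$ under the weight
$$e^{-R^2(1-t)}(1-t^2)^{(p-3)/2}.$$
The integral of this weight is $z$, up to a factor $e^{o(p)}$. The function $-\rho(1-t)/(1-\rho^2)+\frac12\log(1-t^2)$ has its unique maximum at $t=\rho$, with value $-\log\Lambda(1-\rho)$. Laplace's method gives both limits.

Draw $2M$ independent points from $\sigma$. Each violates the first inequality in (6) with probability at most $2Mz/\beta\le1/4$. So with probability at least $1/2$, at least $M$ of them satisfy it. It remains to show that, with probability $1-o(1)$, the second inequality holds for all $2M$ points together.

For fixed $u$, the sum $\sum_j\min(\kappa(u,u_j),p^{-2})$ has mean at most $1/8$. By Chernoff's bound it exceeds $1$ with probability at most $e^{-p^2/2}$. Take a union bound over a $(1/p)$-net of $\mathbb S$ of size $e^{O(p\log p)}$. Moving $u$ to the net changes each kernel value by a factor of at most $e^{R/p}\le2$. So the truncated sum is at most $2$ everywhere.

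Two terms above $p^{-2}$ would require two sample points within distance $4\sqrt{\log p}$. A given pair is that close with probability at most $(4\sqrt{\log p}/R)^{p-1}=e^{-\Omega(p\log p)}$, and there are $e^{O(p)}$ pairs. Hence, with probability $1-o(1)$, at most one term is truncated for any $u$. $\square$

**The high-dimensional construction.** Fix a small $q\le1/10$ with $1/q$ an integer and $\gamma+40q<1$. Set
$$\rho=1-\gamma-40q,\quad\beta=q^{25},\quad B=q^{-38},\quad h=\sqrt{2\log(1/q)}.$$
Write $\mathbb R^d=\mathbb R^p\times\mathbb R\times\mathbb R^{B^2}$ and take $u_1,\dots,u_M$ from Lemma 4. Then $M=\Lambda(\gamma+40q)^{d+o(d)}$. Given a label $\pm$ for each $j$, let $\mu_\pm$ consist of the following levels.

- *Level 0 (leaves).* For each $j$ with label $\pm$, an atom of mass $1/B$ at each of the points $(u_j,0,\sqrt{2\log B}\,e_i)$, $1\le i\le B^2$.
- *Levels $t=1,\dots,5$.* For each such $j$, an atom of mass $q^{-2t}$ at $(u_j,\pm th,0)$.
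- *Level 6 (core).* The measure $q^{-12}z^{-1}\sigma$ on $\mathbb S\times\{\pm6h\}\times\{0\}$.

The positions of the leaves do not depend on the labels. The masses make the random walk climb quickly from a leaf to the core of its own cluster.

**Lemma 5.** *Let $\mu$ be one of $\mu_\pm$, and suppose that its label is used at least $M/3$ times. Let $a$ be its degree function and $b$ that of the other measure. For large $d$ the following hold, with absolute implied constants.*

1. *The measure $\mu$ has gap $\gamma+q$.*
2. *On the support of $\mu$, $b=O(q^{25})\,a$.*
3. *The $\mu$-average of $a$ is $O(q^{-48})$ times its minimum on the support.*
4. *The leaves carry a fraction $1-O(q)$ of the mass, and each leaf has degree $O(1/q)$ times its mass.*

*Proof.* Let $x$ lie on level $s$. Put $\omega=q^{-2s-1}$ if $s\ge1$, and $\omega=1/(qB)$ if $s=0$. The kernel factors over the three coordinate blocks. In the third block, the leaves of one group contribute total weight $1$ to a nonleaf and at most $2/B$ to a leaf. By (6) and the identity $-2t+(t-s)^2=-2s-1+(t-s-1)^2$, level $t$ contributes at most
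$$6\,\omega\,q^{(t-s-1)^2} \tag{7}$$
to $a(x)$. If $s\le5$, level $s+1$ contributes at least $\omega$, so $\omega\le a(x)=O(\omega)$. On the core, $q^{-12}\le a(x)=O(q^{-12})$.

For claim 1, let $P_1$ and $P_2$ be the projections onto functions supported on the core and off the core. With $T=T_\mu$,
$$T=T^{1/2}P_1T^{1/2}+T^{1/2}P_2T^{1/2}.$$
The summands have the same nonzero eigenvalues as $P_1TP_1$ and $P_2TP_2$. Weyl's inequality gives
$$\lambda_2(T)\le\lambda_2(P_1TP_1)+\lambda_1(P_2TP_2).$$
The first block is $T_\sigma$ multiplied on both sides by $\sqrt{q^{-12}/a}\le1$, so its second eigenvalue is at most $\rho+o(1)$. The second block is similar to the nonnegative matrix with entries $\kappa(x,y)\mu(\{y\})/a(x)$. Apply this matrix to the positive vector that equals $q^s$ on level $s$. By (7), each coordinate is multiplied by at most
$$6\sum_{t=0}^5q^{(t-s-1)^2+t-s}\le36q.$$
Its spectral radius is thus at most $36q$, and $\lambda_2(T)\le1-\gamma-4q+o(1)$.

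For claim 2, first let $s\le5$. By the first inequality in (6), each level $t\le5$ of the other measure contributes at most $2\beta\omega$ to $b(x)$. The other core contributes $\omega q^{(s+6)^2+2s-11}\le\omega q^{25}$. If $s=6$, each level $t$ contributes at most $3q^{(t+6)^2-2t}\le3q^{36}$.

For claims 3 and 4, note that $1/z=O(Mq^{-25})$. The leaves have total mass at least $MB/3$, and the other levels have mass $O(Mq^{-37})=O(qMB)$. The degree bounds give $\int a\,d\mu=O(Mq^{-49})$. So the average degree is $O(q^{-49}/B)$, while the minimum is at least $1/(qB)$. Finally, a leaf has mass $1/B$ and degree $O(1/(qB))$. $\square$

**From measures to datasets.** Round every point to the lattice $d^{-3}\mathbb Z^d$. The supports have diameter $O(\sqrt d)$, so each kernel value changes by a factor $1+o(1)$. Replace the finitely many masses by rationals within a factor $1+o(1)$, keeping the leaf masses equal. All degrees, and both sides of (1), change by factors $1+o(1)$.

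Then give each site a large number of copies, proportional to its mass. Copying adds only zero eigenvalues. Deleting the diagonal preserves the left side of (1) and decreases the right side. It also lowers each degree by $1$, which is negligible. The resulting datasets are arbitrarily large and satisfy A1, A3′ and A4 with $\epsilon=O(q^{25})$ and $\mathcal C=O(q^{-48})$.

*Proof of Theorem 3.* Take $q$ small enough that $\Lambda(\gamma+40q)>\Lambda_0$.

(a) We may assume that $\eta\le1/3$. Apply Lemma 3, with $\eta/2$ in place of $\eta$, to the $M$ groups of rounded leaves. Here $Q=O(d^{7/2})$ and $\log|P|=O(d)$. The hypothesis holds for large $d$ because $M/l$ grows exponentially.

The resulting labeling uses each label at least $M/3$ times, since $g$ may have constant sign. So Lemma 5 applies to both clusters. Every function (2) misclassifies a fraction at least $(1/2-\eta/2)(1-O(q))$ of the data, and $\mathcal C\epsilon^2=O(q^2)$. A small enough $q$ gives both requirements.

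(b) Let $S_1\subset\mathbb R^{d-1}\times\{0\}$ be the dataset obtained from $\mu_+$ when all labels are $+$. Let $S_2$ and $S_3$ consist of $|S_1|$ copies of $He_d$ and $-He_d$, respectively. Take $n\ge l^3$. Then take $H$ so large that A2 and A3 hold and $b_j\le a_j$ for all $j$. All three clusters satisfy A1 and A4. The constants below may depend on $q$.

There are $J=MB^2$ leaf sites. Each has $\Theta(n/J)$ copies and degree $O(n/J)$. The bounds on $\Lambda_0$ give $l/J\to0$ and $l^2/J\to\infty$. Since $n\ge l^3$, sampling with and without replacement differ by $o(1)$ in total variation. Apply the birthday bound to three disjoint thirds of the sites. With probability $1-o(1)$, three distinct leaf sites are each sampled twice.

Distinct leaf sites have affinity at most $1/8$. Hence $f^\top Af\ge\|f\|^2/2$ for all $f$ that are supported on these three pairs and constant on each pair. By the min–max principle, $\lambda_3(W)=\Omega(J/n)$.

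Let $(\lambda,u)$ be one of the three leading eigenpairs of $W$, and put $\phi_j=\sum_{m\in\mathcal L}N_{jm}u_m$. Then $\phi_m=\lambda u_m$ on $\mathcal L$. By symmetry, the terms with $m\in S_1$ have the same sum $\phi_*$ for every $j\in S_2\cup S_3$. The entries of $N$ within $S_2\cup S_3$ are at most $4/n$, so for these $j$
$$|\phi_j-\phi_*|\le\frac{4l}{n\lambda}\max_{m\in S_2\cup S_3}|\phi_m|.$$
The coefficient is $O(l/J)=o(1)$, and therefore $\phi_j=(1+o(1))\phi_*$ uniformly.

This holds in all three coordinates. So all rows of $\mathcal Y$ in $S_2\cup S_3$ lie within $o(1)$ of a single vector $y$. Since $\|y-r_2\|^2+\|y-r_3\|^2\ge1$, the error is at least $1/3-o(1)$. $\square$

In fixed dimension, two interlocking frames take the place of the two spheres.

*Proof of Theorem 4.* Implied constants depend on $d$. Let $m$ be large and let $H=\lceil\log m\rceil$. For $v\in\{0,\dots,m-1\}^d$ put $o_v=4Hv$, and let $\mathbf 1$ be the all-ones vector.

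- The *negative frame* consists of the integer points on the segments joining $o_v$ and $o_{v'}$ for grid neighbors $v,v'$. Its nodes are the points $o_v$.
- The *positive frame* is the translate of the negative frame by $3H\mathbf 1$.
- *Cube* $v$ consists of the integer points of $o_v+[H,2H]^d$.
- *Wire* $v$ consists of the points $o_v+t\mathbf 1$ with $t$ an integer, where $0<t<H$ if $v$ is labeled $-$, and $2H<t<3H$ if $v$ is labeled $+$.

Each cluster is a frame together with the cubes and wires of its sign. There are $K\le(4Hm)^d$ sites, and we take $\nu\ge2$ copies of each.

*A4.* Since $\sum_{t\in\mathbb Z}e^{-t^2/2}<3$, every $a_j$ lies in $[\nu/2,3^d\nu]$.

*A2 and A3.* We check that the clusters are at distance at least $H$. Modulo $4H$, a negative frame point has at least $d-1$ coordinates equal to $0$, and a positive frame point has at least $d-1$ equal to $3H$. Since $d\ge3$, these two sets of coordinates intersect, which separates the frames. Positive cubes and wires have all residues in $[H,3H]$, and negative ones have all residues in $[0,2H]$, which separates them from the opposite frame. Cubes and wires with different $v$ lie in different boxes $o_v+[0,3H]^d$, and these boxes are at least $H$ apart.

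It follows that the sum in A2 is at most $4K^2e^{-H^2}$ and that $b_j/a_j\le2Ke^{-H^2/2}$. Also $\|N^i\|_F\le2K$. So A2 and A3 hold with parameters $4K^2e^{-H^2/2}$, which decay faster than any power of $m$.

*A1.* As before, it suffices to prove (1) for the counting measure on the sites of one cluster. Join two sites if each of their coordinates differs by at most $1$. These edges have affinity at least $e^{-d/2}$. Let $\mathcal E$ be the sum of $(f(x)-f(y))^2$ over them.

Split the cluster into connected pieces. Piece $v$ contains node $v$, the interiors of the segments leaving it in positive directions, and cube and wire $v$ if they are present. Each piece has $O(H^d)$ sites. Let $f_v$ be the value of $f$ at node $v$. Cauchy–Schwarz along paths gives
$$\sum_v\sum_{x\in\text{piece }v}(f(x)-f_v)^2=O(H^{2d})\,\mathcal E,\qquad\sum_{v\sim v'}(f_v-f_{v'})^2\le4H\mathcal E.$$
The combinatorial Laplacian of the grid has gap $4\sin^2(\pi/2m)\ge4/m^2$. Hence $\sum_v(f_v-c)^2\le m^2H\mathcal E$, where $c$ is the mean of the $f_v$. Combining these bounds gives $\sum_x(f(x)-c)^2=O(m^2H^{2d})\,\mathcal E$. So the cluster has gap $\Omega(m^{-2}H^{-2d})$.

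*Hardness.* Take $m=\lfloor c_d\gamma^{-1/2}\log^{-d}(1/\gamma)\rfloor$ with a small constant $c_d>0$. For small $\gamma$, A1–A4 then hold with the stated parameters, whatever the labels are. The cubes contain a fraction $1-O(H^{1-d})$ of the points. Apply Lemma 3 to the $M=m^d$ cubes, with $\eta/2$ in place of $\eta$. The logarithm in its hypothesis is $O(\log(1/\gamma))$, and $M=\Omega(\gamma^{-d/2}\log^{-d^2}(1/\gamma))$. So the hypothesis holds for the stated $l$ when $\gamma$ is small. $\square$

## 5 Discussion

Our lower bounds are asymptotic, and they concern embeddings built linearly from kernel columns rather than all clustering algorithms. Two questions remain open. First, in high dimension we prove the sharp base for all landmark embeddings under A3′, but only for Algorithm 1 under the stronger pair A2 and A3. Second, in fixed dimension the embedding of Theorem 2(b) uses the labels of its landmarks, and our guarantee for Algorithm 1 needs an extra factor of order $\gamma^{-2}\log(1/\gamma)$ columns. We do not know how much of this factor is necessary.
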